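# The Price of End-to-End Feedback in Online DNN Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile device that offloads part of a deep neural network (DNN) sees the total delay, but not the delays of the stages that produce it. This paper asks how much regret the missing breakdown costs. We assume bounded delays and finitely many partition points, but no linearity, smoothness or symmetry. Each stage, observed alone, is assumed learnable with regret $O(T^{\alpha_j})$ under arbitrary time variation and for every known front-end cost. Let $\alpha_1\ge\alpha_2>1/2$ be the two largest exponents among a fixed number of stages. If $\alpha_1+2\alpha_2<2$, total delays suffice for regret $\tilde O(T^\beta)$, where
$$\beta=\frac12+\frac{\alpha_1-1/2}{3-4\alpha_2}.$$
The exponent is optimal in the worst case whenever $\alpha_1\le2/3$. In particular, two stages with regret $\tilde O(T^{2/3})$ can have a sum that forces linear regret. We also show that every model learnable with an exponent below $2/3$ is exactly linear in suitable features of small effective dimension, and that this threshold is sharp. The optimal exponent remains open when $\alpha_2<2/3<\alpha_1$.

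## 1 Introduction

In collaborative inference, a mobile device evaluates the first layers of a DNN and an edge server evaluates the rest [1]. The best cut moves with the channel and the server load. Zhang, Chen and Xu [2] proposed Autodidactic Neurosurgeon (ANS), which learns the cut online. They stress that the device measures only the time from sending its data to receiving the answer. They handle this *limited feedback* by postulating a linear delay model, and they state an $O(T^{3/4}\log T)$ regret bound for fixed coefficients.

Linearity hides a basic question. A sum of linear models is linear, so the missing breakdown cannot change the regret exponent. What happens when the stages are not known to be linear? If a device could learn each stage from its own measurements, can it learn from their sum?

### 1.1 Numerical Insights

Table 1 evaluates our answer. The second hardest stage multiplies the excess exponent $\alpha_1-1/2$ of the hardest stage by $1/(3-4\alpha_2)$. Further stages affect only the constants.

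| $\alpha_1$ | $\alpha_2$ | Stages observed separately | Only the sum observed |
|---|---|---|---|
| $3/5$ | $3/5$ | $T^{3/5}$ | $T^{2/3}$ |
| $2/3$ | $11/20$ | $T^{2/3}$ | $T^{17/24}$ |
| $2/3$ | $3/5$ | $T^{2/3}$ | $T^{7/9}$ |
| $2/3$ | $2/3$ | $T^{2/3}$ | $T$ |

*Table 1: Achievable regret, up to logarithms. The last column is optimal in the worst case.*

### 1.2 Why General Delay Models?

**Unknown Functional Form**: Optimization across layers makes computing time non-additive, and [2] acknowledges that the right model is unclear. A useful answer should not depend on guessing that model.

**Modular Design**: The link and the server are modeled separately. A designer needs to know whether their guarantees survive when they share one measurement.

**Changing Conditions**: The purpose of online partitioning is to follow a moving optimum. We therefore let every stage change in every frame.

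### 1.3 Our Contribution

For stages that are learnable in the sense of Section 2.2, we prove the following.

(1) If $\alpha_1+2\alpha_2<2$, the exponent $\beta$ is achievable from total delays. The benchmark may switch a known number of times, and the number of partition points enters only logarithmically (Theorem 1).

(2) Every model with exponent below $2/3$ is a linear model of small effective dimension. When $\alpha_1=\alpha_2<2/3$, ridge regression in these features already attains $\beta$ (Theorem 2).

(3) For all $1/2<\alpha_2\le\alpha_1\le2/3$, no algorithm improves $\beta$ in the worst case (Theorem 3).

## 2 System Model

### 2.1 Partition Points and Delay Stages

**Delay.** Let $\mathcal P$ be a set of $P\ge2$ partition points. The front-end cost $d^{\mathtt f}\in\mathbb R^{\mathcal P}$ is known. Offloading has $m$ stages, such as transmission, queueing and back-end inference. Stage $j$ has a known *delay model*, which is any nonempty compact set $\mathcal F_j\subseteq[-1,1]^{\mathcal P}$. Delays are measured from a constant baseline, so they may be negative.

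The environment fixes in advance a profile $f_{j,t}\in\mathcal F_j$ for every stage $j$ and frame $t\le T$. The mean delay is
$$d_t(p)=d^{\mathtt f}_p+\sum_{j=1}^m f_{j,t}(p).$$
If the device selects $p_t$, stage $j$ takes a random time $y_{j,t}\in[-2,2]$ with mean $f_{j,t}(p_t)$. The environment also fixes these distributions, and each frame uses fresh randomness. On-device processing is a point where all stage delays vanish.

**Feedback.** Under *itemized feedback* the device sees every $y_{j,t}$. Under *end-to-end feedback* it sees only $y_t=\sum_jy_{j,t}$.

**Regret.** For a given $S\le T$, let
$$\mathrm{Reg}=\max_{u_1,\dots,u_T}\ \mathbb E\sum_{t=1}^T\big(d_t(p_t)-d_t(u_t)\big),$$
where the benchmark sequence has at most $S$ constant segments. Put $\Lambda=\ln P$ if $S=1$, and $\Lambda=S\ln(PT)$ otherwise.

### 2.2 Learnable Delay Models

**Definition.** Let $L\ge1$ and $1/2<\alpha<1$. A model $\mathcal F$ is *$(L,\alpha)$-learnable* if, for every $d^{\mathtt f}\in\mathbb R^{\mathcal P}$ and every horizon $n$, some algorithm has $\mathrm{Reg}\le Ln^\alpha$ in all environments of the one-stage problem with $S=1$.

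The quantifier over $d^{\mathtt f}$ is part of the assumption. It makes learnability a property of the stage, whichever device uses it, and it includes costs large enough to rule out some cuts.

Throughout, $C$ denotes constants that depend only on $m$ and the exponents.

## 3 Learning from End-to-End Delay

### 3.1 Stage-Wise Prediction and its Limitation

With itemized feedback, the device can build an optimistic predictor for each stage and add the predictions. Two things go wrong when it sees only the sum.

**Limitation #1**: Each predictor also receives the signals of the other stages, and it can amplify them.

**Limitation #2**: Learnability is one-sided. A model may allow narrow upward spikes in delay, since they never hide a good cut. When stages are added, their visible parts can cancel and leave a narrow downward spike that does hide one.

### 3.2 LinShare

Our algorithm, LinShare, is a form of exploration by optimization [4] combined with fixed share [11]. It chooses its predictor for the whole model $\mathcal H=\mathcal F_1+\dots+\mathcal F_m$. The new part of the analysis is the proof that a good predictor exists.

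Given a distribution $q$ and a matrix $w$, define
$$\chi_w(a)=\max_{f\in\mathcal H}\Big[\sum_bq(b)w(a,b)f(b)-f(a)\Big],$$
$$\Psi_q(w)=\max_{f\in\mathcal H}\sum_aq(a)\Big[f(a)-\sum_bq(b)w(a,b)f(b)+\chi_w(a)\Big]+\eta\sum_{a,b}q(a)q(b)w(a,b)^2 .$$
Subtracting $\chi_w$ makes the predictions optimistic. The convex function $\Psi_q$ charges for their bias and variance.

**Algorithm 1: LinShare with learning rate $\eta$**

1. Discard all $p$ with $d^{\mathtt f}_p>\min d^{\mathtt f}+2m$. Shift $d^{\mathtt f}$ so that its minimum is $m$. Let $q_1$ be uniform on the remaining points.
2. For each frame $t$:
   - Compute a minimizer $w$ of $\Psi_{q_t}$. Draw $p_t\sim q_t$ and observe $y_t$.
   - Set $\hat d_t(a)=d^{\mathtt f}_a+w(a,p_t)y_t-\chi_w(a)$ and $v_t(a)=32m^2\big(1+\sum_bq_t(b)w(a,b)^2\big)$.
   - Set $\tilde q_t(a)\propto q_t(a)\exp\big(\min\{1,-\eta\hat d_t(a)+\eta^2v_t(a)\}\big)$.
   - Set $q_{t+1}=\tilde q_t$ if $S=1$, and $q_{t+1}=(1-1/T)\tilde q_t+q_1/T$ otherwise.

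**Theoretical Performance Guarantee.**

**Theorem 1.** *Let $1/2<\alpha_2\le\alpha_1<1$. Suppose that $\mathcal F_1$ is $(L,\alpha_1)$-learnable and that $\mathcal F_2,\dots,\mathcal F_m$ are $(L,\alpha_2)$-learnable. Let $d^{\mathtt f}$, $T$ and $S$ be given.*

*(a) With itemized feedback, $\mathrm{Reg}\le CL\,T^{\alpha_1}\Lambda^{1-\alpha_1}$ is achievable.*

*(b) If $\alpha_1+2\alpha_2<2$, then LinShare with end-to-end feedback and a suitable $\eta$ satisfies*
$$\mathrm{Reg}\le CL^C\,T^\beta\Lambda^{1-\beta},\qquad\beta=\frac12+\frac{\alpha_1-1/2}{3-4\alpha_2}.\tag{1}$$

*Proof.* See Appendix A. ∎

The condition in (b) gives $\beta<1$ and forces $\alpha_2<2/3$. The proof shows that the easier stages are nearly of low rank. It then removes their leading $r$ directions by mixing profiles of the hardest stage. The mixing weights must be nonnegative, which costs a factor $r$. Balancing these effects gives (1).

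The next theorem explains why the linear form adopted in [2] is a sound choice. For features $x_p$, let $\Sigma_q=\sum_pq(p)x_px_p^\top$. The effective dimension is $d_{\rm eff}(\rho)=\max_q\operatorname{tr}\big(\Sigma_q(\Sigma_q+\rho I)^{-1}\big)$.

**Theorem 2.** *Let $1/2<\alpha<2/3$.*

*(a) Let $\mathcal F$ be $(L,\alpha)$-learnable, $f^\circ\in\mathcal F$ and $0<\rho\le1$. There are features $x_p\in\mathbb R^P$ such that every $f\in\mathcal F$ has the form $f(p)=f^\circ(p)+\theta^\top x_p$ with $\|\theta\|_2\le1$, and*
$$d_{\rm eff}(\rho)\le CL^C\rho^{-(2\alpha-1)/(3-4\alpha)}.$$

*(b) If all stages are $(L,\alpha)$-learnable, then (1) holds with $\alpha_1=\alpha_2=\alpha$ when LinShare uses an optimistic ridge regression estimate in these features in place of minimizing $\Psi$.*

*Proof.* See Appendix B. ∎

**Handling Unknown $T$.** Restarting on phases of doubling length changes the bounds by a constant factor. The value of $S$ is still needed for tuning.

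**Complexity Analysis.** LinShare solves a convex program in at most $P^2$ variables per frame. The ridge version takes $O(m^3P^3)$ operations per frame once its features are known. Both constructions optimize over the delay models, and we make no claim about the cost of doing so for arbitrary models.

## 4 Lower Bound Results

### 4.1 Construction and Setup

Fix $1/2<\alpha_2\le\alpha_1\le2/3$ and define $\beta$ by (1). Put $s_j=(1-\alpha_j)/(2\alpha_j-1)$, so that $1\le s_1\le s_2$. Given $T$, let $P=2^J$ be the largest power of two not exceeding $T^{2\beta-1}$, and let $h=T^{\beta-1}/4$.

Identify $\mathcal P$ with the leaves of a complete binary tree of depth $J$. Give the edge above a node at level $j$ the length
$$r_j=2^{-j(s_2-1)}/(2J).$$
Let $M(a,b)\in[0,1/2]$ be the length of the common part of the paths from the root to $a$ and to $b$. With $e_i$ the indicator of leaf $i$, define
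$$\mathcal F_1=\{-M(\cdot,i)-he_i:i\in\mathcal P\},\qquad\mathcal F_2=\{M(\cdot,i):i\in\mathcal P\}.$$
Each stage reveals the location of $i$ at every scale of the tree. In the sum, only $-he_i$ remains.

### 4.2 Results and Discussions

**Theorem 3.** *Let $1/2<\alpha_2\le\alpha_1\le2/3$ and $T^{2\beta-1}\ge2$. The models above have $P\le T$, and $\mathcal F_j$ is $(C\ln^4T,\alpha_j)$-learnable for $j=1,2$. Nevertheless, with $d^{\mathtt f}=0$ and $S=1$, every algorithm using end-to-end feedback has $\mathrm{Reg}\ge T^\beta/20$ in some stationary environment.*

*Proof.* See Appendix C. ∎

**Optimality of the Exponent.** The bound (1) is polynomial in $L$ and $\ln P$, so Theorems 1 and 3 match up to logarithms. Extra stages can be taken to be zero. If $\alpha_2\ge2/3$, the example for $\alpha_1=\alpha_2=2/3$ applies and gives linear regret.

**Optimality of the Linear Representation.** If Theorem 2(a) held with $\rho^{-e}$, the proof of Theorem 2(b) would give regret $\tilde O(T^{(1+e)/2})$. Hence its exponent cannot be reduced, and no $e<1$ works at $\alpha=2/3$.

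**Scope.** The hard models depend on $T$ and are not measured delay profiles. They show what can be deduced from stage-wise guarantees alone. For $\alpha_2<2/3<\alpha_1$ we have no matching lower bound.

## 5 Related Work

**DNN Partitioning.** Neurosurgeon [1] selects cuts from offline profiles. ANS [2] and its cooperative extension [3] learn linear delay models online. We take the known front-end cost and the feedback model from [2]. We do not treat its key-frame priorities.

**General Bandit Learning.** The information ratio [5], exploration by optimization [4] and the decision-estimation coefficient of the convex hull [6] control the regret of a given class. Hanneke and Wang [7] characterize qualitative learnability of adversarial noisy bandits. Lemmas 1–3 adapt the ideas of [4–6] to known additive costs. To our knowledge, this literature does not determine how regret behaves when classes are added.

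**Additive and Kernel Models.** Information gain is subadditive over sums of kernels [8], and [9] studies decomposed feedback for Gaussian processes. Adversarial kernel bandits admit regret bounds in terms of effective dimension or information gain [10, 12], and Theorem 2(b) uses an estimator of that kind. These works assume a kernel, whereas Theorem 2(a) derives one from learnability. Schölpple and Steinwart [13] study embeddings into reproducing kernel Hilbert spaces through factorization, type and cotype. Our minimax step is a regularized form of the trace-norm duality for the factorization norm $\gamma_2$ [14].

**Lower Bound Techniques.** Hiding one good arm is classical [15], as is the relation between tree matrices and Green functions [16]. We use the latter to show that both summands remain learnable.

## 6 Conclusions

For learnable stages with exponents in $(1/2,2/3]$, the worst-case regret exponent under end-to-end feedback is given by (1) and depends only on the two hardest stages. Below $2/3$, learnability implies a linear representation of small effective dimension. At $2/3$, two stages can already hide everything the device needs to know. The case in which exactly one stage exceeds $2/3$ and the others lie below it remains open.

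## A Proof of Theorem 1

A *gain matrix* of a model $\mathcal H$ is a matrix
$$X(a,b)=\bar f(b)-f_a(b),\qquad\bar f,f_a\in\operatorname{conv}\mathcal H .$$
Gain matrices form a compact convex set, which is closed under multiplying rows by numbers in $[0,1]$.

For a distribution $q$, let $D_q=\operatorname{diag}(q)$ and $X^q=D_q^{1/2}XD_q^{1/2}$. Let $\tau_q(X)=\sum_aq(a)X(a,a)$ be the trace of $X^q$, and let $\|X\|_q$ be its Frobenius norm. For vectors, $\|f\|_q^2=\sum_bq(b)f(b)^2$. Call $\mathcal H$ *$(A,\gamma)$-regular* if
$$\tau_q(X)\le A\|X\|_q^{2-2\gamma}\quad\text{for all $q$ and all gain matrices }X.$$

We use Sion's minimax theorem in the following form. If a continuous function is concave in a variable from a compact convex set and convex in a variable from a convex set, then the maximum over the first and the infimum over the second commute.

**Lemma 1.** (Learnable models are regular) *An $(L,\alpha)$-learnable model is $(CL,\alpha)$-regular.*

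*Proof.* For $f\in\operatorname{conv}\mathcal F$, draw the profiles independently from $\mathcal F$ with mean $f$, and let observations take the values $\pm2$. The device then faces the stationary environment $f$, so the regret guarantee extends to it. Two such observations with means $\mu,\mu'\in[-1,1]$ have Kullback–Leibler (KL) divergence at most $(\mu-\mu')^2/3$.

Fix $q$ and $X$, and let $I(b)=\sum_aq(a)X(a,b)^2\le4$. We claim that for every integer $n\ge1$ and every nonempty $U\subseteq\{I\le4/n\}$,
$$\sum_{a\in U}q(a)X(a,a)\le CLn^{\alpha-1}\sqrt{q(U)}.\tag{2}$$

Put $R=Ln^\alpha$ and $d^{\mathtt f}=RI-\bar f$. Take an algorithm with regret at most $R$ at horizon $n$. In environment $\bar f$, with expectation $\mathbb E_0$, the mean delay is $RI$. Comparison with a point of $U$ gives $\mathbb E_0\sum_tI(p_t)\le5$. Thus the numbers $Z_a=\mathbb E_0\sum_tX(a,p_t)^2$ satisfy $\sum_aq(a)Z_a\le5$.

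For $a\in U$, put $\zeta=(1+Z_a)^{-1/2}$ and consider the environment $\bar f-\zeta X(a,\cdot)\in\operatorname{conv}\mathcal F$. The KL divergence of the history under $\bar f$ from the history under this environment is at most $1/3$. By Pinsker's inequality, their total variation distance is below $0.41$.

By the Cauchy–Schwarz and Markov inequalities, the event $\sum_t\zeta X(a,p_t)\le4\sqrt n$ has probability at least $3/4$ under $\bar f$. It therefore has probability at least $1/3$ in the new environment. There, the total excess mean delay over the best point is always nonnegative. On this event it is at least $n\zeta X(a,a)-4R-4\sqrt n$. Since $\sqrt n\le R$, we get
$$X(a,a)\le11(R/n)\sqrt{1+Z_a}.$$
Cauchy–Schwarz now gives (2).

Let $\delta=\|X\|_q$, which we may assume positive. Let $n_0$ be the largest power of two not exceeding $4/\delta^2$. Partition $\mathcal P$ into $U_{n_0}=\{I\le4/n_0\}$ and the sets $U_n=\{2/n<I\le4/n\}$ for $n=1,2,4,\dots,n_0/2$. Each has $q(U_n)\le n\delta^2/2$. Summing (2) gives
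$$\tau_q(X)\le CL\delta\sum_nn^{\alpha-1/2}\le CL\delta^{2-2\alpha}.\qquad∎$$

The points discarded in Step 1 of LinShare are worse in every frame than a minimizer of $d^{\mathtt f}$, so the benchmark may avoid them. On the remaining points, $0\le d_t\le4m$. Let $\mathbb E_t$ denote expectation given the past.

**Lemma 2.** (Weight update) *Suppose the update of LinShare uses any estimates with $\mathbb E_t\hat d_t(a)\le d_t(a)$ and $\mathbb E_t\hat d_t(a)^2\le v_t(a)$, where $v_t$ is determined by the past. Then*
$$\mathrm{Reg}\le\frac{\Lambda+1}\eta+\mathbb E\sum_{t,a}q_t(a)\big[d_t(a)-\mathbb E_t\hat d_t(a)+5\eta v_t(a)\big].$$

*Proof.* Write $\xi=-\eta\hat d_t(a)$, $c=\eta^2v_t(a)\ge\mathbb E_t\xi^2$ and $Z=Z_t(a)=\min\{1,\xi+c\}$.

If $c\le1$, the inequality $\min\{1,z\}\ge z-z^2/4$ gives $\mathbb E_tZ\ge\mathbb E_t\xi$. If $c>1$, then $Z\ge1-(1-\xi)^2/(4c)$ gives $\mathbb E_tZ\ge0$. In both cases $\mathbb E_tZ\ge-\eta d_t(a)$.

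Also $e^Z\le1+Z+Z^2$ and $Z^2\le2\xi^2+2c$. Hence $W_t=\sum_aq_t(a)e^{Z_t(a)}$ satisfies
$$\mathbb E_t\ln W_t\le\sum_aq_t(a)\big[-\eta\mathbb E_t\hat d_t(a)+5\eta^2v_t(a)\big].$$

Finally, $\sum_t(Z_t(u_t)-\ln W_t)=\sum_t\ln\big(\tilde q_t(u_t)/q_t(u_t)\big)\le\Lambda+1$ by telescoping. The start costs at most $\ln P$, each switch at most $\ln(PT)$, and all other steps together at most $1$. Taking expectations and combining the three bounds proves the lemma. ∎

**Lemma 3.** (Regular models are learnable) *If $\mathcal H$ is $(A,\gamma)$-regular with $A\ge1$ and $1/2<\gamma<1$, then LinShare with $\eta=(\Lambda/T)^\gamma/A$ has $\mathrm{Reg}\le CAT^\gamma\Lambda^{1-\gamma}$.*

*Proof.* Assume $\Lambda\le T$, since otherwise $\mathrm{Reg}\le4mT$ suffices. Expanding $\chi_w$ gives
$$\Psi_q(w)=\max_X\big[\tau_q(X)-\langle w^q,X^q\rangle+\eta\|w\|_q^2\big],$$
where $X$ ranges over gain matrices. By the minimax theorem,
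$$\min_w\Psi_q(w)=\max_X\Big[\tau_q(X)-\frac{\|X\|_q^2}{4\eta}\Big]\le A(4\eta A)^{(1-\gamma)/\gamma}\le4A(\Lambda/T)^{1-\gamma}.$$
The first inequality holds because the bracket is positive only if $\|X\|_q^{2\gamma}<4\eta A$.

The definition of $\chi_w$ gives $\mathbb E_t\hat d_t\le d_t$. Since $|\chi_w(a)|\le m(1+\|w(a,\cdot)\|_q)$, we also have $\mathbb E_t\hat d_t^2\le v_t$. Each frame therefore contributes at most $C(\min\Psi_{q_t}+\eta)$ in Lemma 2, and the bound follows. ∎

For Theorem 1(a), every stage is $(CL,\alpha_1)$-regular by Lemma 1. Minimize $\Psi$ separately for each stage, add the $m$ stage estimates to $d^{\mathtt f}$, and add the $m$ values of $v_t$. The proof of Lemma 3 then applies unchanged.

For part (b), we must show that the sum is regular.

**Lemma 4.** (Mixing) *Let $i$ have a finitely supported distribution $\nu$, and let $g_i=f_i-f_i'$ with $f_i,f_i'\in\operatorname{conv}\mathcal F$. If $|W(a,i)|\le\omega(i)$ and $\mathbb E_\nu\omega\le1$, then $X(a,\cdot)=\frac12\mathbb E_\nu[W(a,i)g_i]$ is a gain matrix of $\mathcal F$.*

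*Proof.* Enlarge $\omega$ so that its mean is $1$. Take $\bar f=\frac12\mathbb E_\nu[\omega(i)(f_i+f_i')]$. For row $a$, take the profile $\frac12\mathbb E_\nu[(\omega(i)-W(a,i))f_i+(\omega(i)+W(a,i))f_i']$. ∎

**Lemma 5.** (Spectral decay) *Let $\mathcal F$ be $(A,\alpha)$-regular with $1/2<\alpha<1$, and put $s=(1-\alpha)/(2\alpha-1)$. For all $q$, and all $\nu$ and $g_i$ as in Lemma 4, the singular values of the matrix $\big[\sqrt{\nu(i)}\,g_i(b)\sqrt{q(b)}\big]$ satisfy*
$$\sigma_k\le CA^{1/(2\alpha-1)}k^{-s}.$$

*Proof.* Assume $\sigma_k>0$ and work on the supports of $\nu$ and $q$. Rescaling the top $k$ singular vectors gives $u(i),v(b)\in\mathbb R^k$ with
$$\mathbb E_\nu uu^\top=\mathbb E_qvv^\top=I,\qquad\mathbb E_\nu[u_l(i)g_i(b)]=\sigma_lv_l(b).$$
Apply Lemma 4 with $\omega=\|u\|/\sqrt k$ and
$$W(a,i)=\frac1{\sqrt k\,\|v(a)\|}\sum_{l\le k}\frac{\sigma_k}{\sigma_l}v_l(a)u_l(i),$$
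using a zero row when $v(a)=0$. With $\delta=\sigma_k/(2\sqrt k)$, this yields the gain matrix $X(a,b)=\delta\langle v(a),v(b)\rangle/\|v(a)\|$. Its diagonal entries are $\delta\|v(a)\|$, and each row has $q$-norm at most $\delta$.

Let $\pi(t)=q\{\|v\|>t\}$. If $\pi(t)>0$, regularity for $q$ conditioned on this set gives $t\delta\le A(\delta^2/\pi(t))^{1-\alpha}$. Thus
$$\pi(t)\le\min\big\{1,(A\delta^{1-2\alpha}/t)^{1/(1-\alpha)}\big\}.$$
Since $1/(1-\alpha)>2$,
$$k=\mathbb E_q\|v\|^2=\int_0^\infty2t\,\pi(t)\,dt\le CA^2\delta^{2-4\alpha}.$$
Substituting for $\delta$ gives $\sigma_k^{4\alpha-2}\le CA^2k^{2\alpha-2}$. ∎

**Lemma 6.** (Addition) *Under the assumptions of Theorem 1(b), $\mathcal H$ is $(CL^C,\beta)$-regular.*

*Proof.* Let $A$ be the least constant for which $\mathcal H$ is $(A,\beta)$-regular. It is finite because $\tau_q(X)\le\sqrt P\|X\|_q$ and $\|X\|_q\le2m$.

Fix $q$ and a gain matrix $X$ with $\delta=\|X\|_q>0$, and work on the support of $q$. Write $X=X_1+Y$, where $X_1$ is a gain matrix of $\mathcal F_1$ and $Y$ is a sum of gain matrices of the other stages.

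Put $s=(1-\alpha_2)/(2\alpha_2-1)>1$. Lemmas 1 and 5, together with Weyl's inequality for singular values of sums, give $\sigma_k(Y^q)\le Bk^{-s}$ with $B=CL^C\ge1$. Set $r=\lceil\delta^{-2/(2s-1)}\rceil$. Then $r^{1/2-s}\le\delta$ and $r\le C\delta^{-(4\alpha_2-2)/(3-4\alpha_2)}$.

Take the top $r$ left singular vectors of $Y^q$, or all of them if there are fewer. Rescale them to $u(a)$ with $\mathbb E_quu^\top=I$, and define the orthogonal projection
$$(\Pi X)(a,\cdot)=\sum_{a'}q(a')\langle u(a),u(a')\rangle X(a',\cdot).$$
Let $U=\{a:\|u(a)\|^2\le2r\}$. On $U$ we use the decomposition
$$X=\Pi X+(I-\Pi)Y+(I-\Pi)X_1.$$

The absolute diagonal entries of a matrix sum to at most its nuclear norm. The first two terms therefore contribute at most $\sqrt r\,\delta+CBr^{1-s}\le CB\sqrt r\,\delta$ to the trace over $U$.

For the third term, let $\mathbf 1_U$ zero the rows outside $U$. Apply Lemma 4 with $\nu=q$, the rows of $X_1$, and $\omega=\|u\|/\sqrt r$. It shows that $-\mathbf 1_U\Pi X_1/(2\sqrt2\,r)$ is a gain matrix of $\mathcal F_1$. So is $\mathbf 1_UX_1$, and by convexity so is $\mathbf 1_U(I-\Pi)X_1/(4r)$. Moreover,
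$$\|(I-\Pi)X_1\|_q\le\|X\|_q+\|(I-\Pi)Y\|_q\le\delta+CBr^{1/2-s}\le CB\delta .$$
Regularity of $\mathcal F_1$ bounds the third contribution by $CLr(B\delta/r)^{2-2\alpha_1}$.

By the choice of $r$,
$$r^{2\alpha_1-1}\delta^{2-2\alpha_1}\le C\delta^{1-\frac{2\alpha_1-1}{3-4\alpha_2}}=C\delta^{2-2\beta},\qquad\sqrt r\,\delta\le C\delta^{1-\frac{2\alpha_2-1}{3-4\alpha_2}}\le C\delta^{2-2\beta}.$$
So $U$ contributes at most $CL^C\delta^{2-2\beta}$.

By Markov's inequality, the complement of $U$ has mass $\pi\le1/2$. If $\pi>0$, conditioning $q$ on it bounds its contribution by $\pi A(\delta/\pi)^{2-2\beta}\le2^{1-2\beta}A\delta^{2-2\beta}$. Hence $A\le CL^C+2^{1-2\beta}A$, which proves the lemma because $\beta>1/2$. ∎

Lemmas 3 and 6 give Theorem 1(b).

## B Proof of Theorem 2

For $H\succeq0$, let $\phi(H)=\operatorname{tr}\big(H(I+H)^{-1}\big)$. Since $(I+H+H')^{-1}$ is dominated by both $(I+H)^{-1}$ and $(I+H')^{-1}$,
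$$\phi(H+H')\le\phi(H)+\phi(H').\tag{3}$$

**Part (a).** Let $\mathcal K$ be the convex hull of the matrices $gg^\top$ with $g\in\mathcal F-f^\circ$. For $\lambda>0$, $Q\succ0$ and $V\in\mathcal K$, define
$$\Phi(Q;q,V)=\operatorname{tr}\big(D_q(D_q+Q)^{-1}\big)+\lambda^2\operatorname{tr}(QV).$$
Matrix inversion is operator convex, and the first term equals $P-\operatorname{tr}(Q(D_q+Q)^{-1})$. Thus $\Phi$ is convex in $Q$ and concave in $(q,V)$.

Suppose $q$ has full support, and let $\sigma_k^2$ be the eigenvalues of $V^q$. Lemmas 1 and 5 give $\sigma_k\le Bk^{-s}$, where $B=CL^C$ and $s=(1-\alpha)/(2\alpha-1)>1$. Take $Q=W^q$, where $W$ has the eigenvectors of $V^q$ and eigenvalues $z_k>0$. Then
$$\inf_Q\Phi\le\sum_k\inf_{z_k>0}\Big[\frac1{1+z_k}+\lambda^2\sigma_k^2z_k\Big]\le\sum_k\min\{1,2\lambda\sigma_k\}\le C_1(B\lambda)^{1/s}$$
for a constant $C_1\ge1$. The infimum is nonnegative and concave in $q$, so the bound extends to all $q$.

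Put $d=2C_1(B\lambda)^{1/s}$. By the minimax theorem, one $Q$ satisfies $\Phi(Q;q,V)\le d$ for all $q$ and $V$. Choose $\lambda$ so that $d=\rho\lambda^2$. Then $1\le d\le CL^C\rho^{-1/(2s-1)}$, and $1/(2s-1)=(2\alpha-1)/(3-4\alpha)$.

Set $x_p=\sqrt\rho\,Q^{-1/2}e_p$ and $\theta=Q^{1/2}(f-f^\circ)/\sqrt\rho$. Then $\|\theta\|^2\le d/(\rho\lambda^2)=1$, and $\phi(\Sigma_q/\rho)=\operatorname{tr}(D_q(D_q+Q)^{-1})\le d$ for every $q$.

**Part (b).** We may assume $\rho=\Lambda/T\le1$. Concatenate the features of the stages, and let $f^\circ$ be the sum of their reference profiles. Now $\|\theta_t\|^2\le m$. Gram matrices add, so (3) gives $d_{\rm eff}(\rho)\le md$.

With $A_t=\Sigma_{q_t}+\rho I$ and $\ell_t(a)=x_a^\top A_t^{-1}x_a$, use
$$\hat d_t(a)=d^{\mathtt f}_a+f^\circ(a)+x_a^\top A_t^{-1}x_{p_t}\big(y_t-f^\circ(p_t)\big)-\sqrt{m\rho\,\ell_t(a)}.$$
The regression term has bias $-\rho x_a^\top A_t^{-1}\theta_t$, of absolute value at most $\sqrt{m\rho\ell_t(a)}$. Its second moment is at most $9m^2\ell_t(a)$. So Lemma 2 applies with $v_t=C(1+\ell_t)$. Since $\sum_aq_t(a)\ell_t(a)\le md$,
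$$\mathrm{Reg}\le(\Lambda+1)/\eta+CT\big(\sqrt{\rho d}+\eta d\big).$$
Taking $\eta=\sqrt{\rho/d}$ gives $C\sqrt{dT\Lambda}$, which is (1). ∎

## C Proof of Theorem 3

**Lemma 7.** (The sum is hard) *Every algorithm using end-to-end feedback has $\mathrm{Reg}\ge T^\beta/20$ in some stationary environment.*

*Proof.* Environment $i$ uses the two profiles indexed by $i$. Let $y_{2,t}=M(p_t,i)$ and $y_{1,t}=\xi_t-M(p_t,i)$, where $\xi_t\in\{\pm1\}$ has mean $-he_i(p_t)$. The device sees only $\xi_t$.

Compare this with a run on fair signs. The KL divergence, averaged over $i$, is at most $\frac{h^2}{1-h^2}\cdot\frac TP\le\frac2{15}$. By Pinsker's inequality, the expected fraction of frames spent at $i$ in environment $i$ is on average at most $1/P+\sqrt{1/15}<4/5$. Some $i$ therefore has regret at least $hT/5=T^\beta/20$. ∎

It remains to prove learnability. We show that every gain matrix $X$ of $\mathcal F_j$ satisfies, for all $q$ and all real $K\ge1$,
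$$\tau_q(X)\le CJ^3\big(\sqrt K\,\delta+K^{-s_j}\big),\qquad\delta=\|X\|_q.\tag{4}$$
Taking $K=\max\{1,\delta^{-2/(2s_j+1)}\}$ shows that $\mathcal F_j$ is $(CJ^3,\alpha_j)$-regular. Lemma 3 with $m=S=1$ then shows that it is $(CJ^4,\alpha_j)$-learnable. Since $\tau_q(X)\le\sqrt{|\operatorname{supp}q|}\,\delta$, we may assume $K\le P$.

**Green functions.** Regard edge lengths as resistances. Let $\mathcal L$ be the Laplacian of the tree with the row and column of the root deleted. The entry of $G=\mathcal L^{-1}$ at two nodes is the common length of their root paths. On leaves, $G=M$. If every leaf edge is lengthened by $h$, then $G=M+hI$ on leaves.

Extend $q$ by zero to internal nodes, and put $G_\lambda=(\mathcal L+\lambda D_q)^{-1}$ and $R_\lambda=\lambda G_\lambda D_q$. For either choice of lengths, four facts hold.

- (G1) $G_\lambda\ge0$ entrywise, because its inverse is positive definite with nonpositive off-diagonal entries.
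- (G2) $\lambda q^\top G_\lambda\nu\le1$ for every probability vector $\nu$. This follows from (G1) and $(\mathcal L+\lambda D_q)\mathbf 1\ge\lambda q$.
- (G3) $(I-R_\lambda)G=G_\lambda$.
- (G4) $\lambda G_\lambda^q=H(I+H)^{-1}$ with $H=\lambda G^q$. In particular, $I-R_\lambda$ is a contraction for $\|\cdot\|_q$.

Write $X_a$ for row $a$ of $X$. Below, $\bar\nu$ and $\nu_a$ are probability vectors on the leaves.

**Lemma 8.** *Inequality (4) holds for $\mathcal F_2$.*

*Proof.* Here $X_a=G(\bar\nu-\nu_a)$. By (G1) and (G3),
$$X(a,a)\le(R_\lambda X_a)(a)+(G_\lambda\bar\nu)(a).$$
Average over $a\sim q$. By Cauchy–Schwarz, (G4) and (G2), $\tau_q(X)\le\sqrt{\phi(H)}\,\delta+1/\lambda$.

Take $\lambda=K^{s_2}$. The levels up to $\lceil\log_2K\rceil$ contribute to $H$ a positive semidefinite matrix of rank at most $2K$. The deeper levels contribute one of trace at most $\lambda K^{1-s_2}=K$. By (3), $\phi(H)\le3K$. ∎

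**Lemma 9.** *Inequality (4) holds for $\mathcal F_1$.*

*Proof.* Use the lengthened tree, so that $X_a=G(\nu_a-\bar\nu)$. Put $\varepsilon=K^{-s_1}$. In Steps 1 and 2, $q$ is uniform on a set $U$, and we may assume $|U|>K$.

*Step 1: Blocks.* For a node $v$ at level $j$, put $r_v=r_j$, $\omega_v=Jr_j+h$ and $\kappa_v=\omega_v/r_v\ge1$. The formula for $r_j$ is also used at $j=0$. Write $q(v)$ and $\nu(v)$ for the mass below $v$.

Call $v$ *heavy* if it is the root or if $q(v)\omega_v>\varepsilon$. Ancestors of heavy nodes are heavy. A *block* is a child of a heavy node that is a leaf or is not heavy. The blocks partition the leaves. We claim that
$$\sum_{\text{blocks }v}\kappa_v^2\le CJ^3K.\tag{5}$$
The value of $\kappa$ grows by at most a constant factor from parent to child. It therefore suffices to show that $\sum\kappa_v^2\le CJ^2K$ over the heavy nodes of each level $j$.

If $Jr_j\ge h$, then $\kappa_v\le2J$. This case includes the root. For $j\ge1$, the number of heavy nodes is at most $\min\{2^j,2^{-j(s_2-1)}K^{s_1}\}\le K$.

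If $Jr_j<h$, a heavy node satisfies $\varepsilon/(2h)<q(v)\le P2^{-j}/K$. So there are at most $2hK^{s_1}$ heavy nodes, and if there is one, then $2^j\le2hPK^{s_1-1}$. Their total is at most
$$ChK^{s_1}\cdot h^2J^2\big(hPK^{s_1-1}\big)^{2s_2-2}=CJ^2K\cdot h^{2s_2+1}P^{2s_2-2}K^{(s_1-1)(2s_2-1)}.$$
Since $s_1\ge1$ and $K\le P$, the factor following $CJ^2K$ is at most $h^{2s_2+1}P^{s_1(2s_2-1)-1}$. This is at most $1$, because
$$h\le P^{-(1-\beta)/(2\beta-1)}\qquad\text{and}\qquad\frac{1-\beta}{2\beta-1}=\frac{s_1(2s_2-1)-1}{2s_2+1}.$$
This proves (5).

*Step 2: The trace over blocks.* Let $n_v$ be the number of points of $U$ below $v$. By (5), the blocks with $n_v\le\kappa_v$ contain at most $CJ^3K$ points of $U$. By Cauchy–Schwarz, they contribute at most $C\sqrt{J^3K}\,\delta$ to the trace.

Any other block $v$ is not a leaf, so $q(v)\omega_v\le\varepsilon$. Let $\pi_v$ be uniform on its points of $U$, and let $a$ be one of them. For a leaf $i$, the difference $G(a,i)-(G\pi_v)(i)$ vanishes unless $i$ is below $v$, and it is always at most $\omega_v$ in absolute value. Hence
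$$X(a,a)\le\pi_v^\top X_a+\omega_v\big(\nu_a(v)+\bar\nu(v)\big).\tag{6}$$

To bound $\nu_a(v)$, let $z$ be the potential obtained by injecting the current $\pi_v$ and grounding the parent of $v$. Then $z$ vanishes outside the subtree of $v$, and $\mathcal Lz\le\pi_v$. On that subtree,
$$r_v\le z\le Jr_v+h/n_v\le2Jr_v.$$
Let $\lambda=\lambda_v$ be the largest power of two with $2Jr_vq(v)\lambda\le1$. Then $(\mathcal L+\lambda D_q)z\le2\pi_v$, so (G1) gives $G_\lambda\pi_v\ge z/2$. By (G3),
$$\tfrac12r_v\,\nu_a(v)\le\pi_v^\top G_\lambda\nu_a=\pi_v^\top(I-R_\lambda)X_a+\pi_v^\top G_\lambda\bar\nu .$$
Substitute this into (6). Using $|\pi_v^\top f|\le\|f\|_q/\sqrt{q(v)}$ and (G4), we obtain
$$X(a,a)\le\frac{3\kappa_v\|X_a\|_q}{\sqrt{q(v)}}+\omega_v\bar\nu(v)+2\kappa_v\,\pi_v^\top G_{\lambda_v}\bar\nu .$$

Multiply by $q(a)$ and sum over the points of these blocks. The first term gives at most $C\sqrt{J^3K}\,\delta$, by Cauchy–Schwarz and (5). The second gives at most $\varepsilon$. The third gives
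$$\sum_v\frac{2\kappa_v}{\lambda_v}\sum_{b\text{ below }v}\lambda_vq(b)(G_{\lambda_v}\bar\nu)(b).$$
Here $2\kappa_v/\lambda_v\le8Jq(v)\omega_v\le8J\varepsilon$. For each value of $\lambda_v$, the inner sums total at most $1$ by (G1) and (G2). There are at most $s_2J+1$ such values, since $1\le\lambda_v\le P^{s_2}$. Thus every uniform $q$ satisfies
$$\tau_q(X)\le CJ^2\big(\sqrt K\,\delta+\varepsilon\big).\tag{7}$$

*Step 3: General $q$.* Zero the rows of $X$ that have a negative diagonal entry. This leaves a gain matrix, does not decrease its trace, and does not increase its norm.

Points with $q(a)\le P^{-1-s_1}$ contribute at most $2\varepsilon$. Divide the others into at most $CJ$ sets on each of which $q$ varies by a factor of at most two. For such a set $U$, with uniform distribution $q'$,
$$\sum_{a\in U}q(a)X(a,a)\le2q(U)\,\tau_{q'}(X),\qquad\|X\|_{q'}\le2\delta/q(U).$$
Applying (7) to each set and summing gives (4). ∎

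Lemmas 7–9 complete the proof of Theorem 3.
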